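# High-Order Accuracy at Every Local Minimum of Particle Variational Inference with Smooth Posteriors and Narrow Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle variational inference (PVI) approximates a posterior on $\mathbb R^d$ by an equally weighted mixture of $M$ kernels, and moves the particles so as to maximize the evidence lower bound. We prove error bounds that hold at every local optimum of this non-convex problem. The dimension and the posterior are fixed, and the log-posterior is smooth and confining, with polynomially growing derivatives. The kernel width is a small negative power of $M$, and the map from a particle to its kernel mean has a Jacobian of rank $d$.

With Gaussian kernels, every local optimum has total variation error at most $M^{-1+\varepsilon}$ for large $M$. At these widths no configuration does better than order $M^{-1}$, and independent particles cannot do better than order $M^{-1/2}$. A different kernel gives higher accuracy. For each $N$, there is an explicit variance-gamma kernel for which, at every local optimum, the ratio of the approximation to the posterior is constant up to $O(M^{-N})$ on bounded sets. Fitting a tempered posterior and raising the result to a power then gives total variation error $O(M^{-N})$ on all of $\mathbb R^d$. Finally, for networks with bounded derivatives and a uniformly non-degenerate Jacobian, the stochastic PVI iteration attains these bounds with high probability in polynomially many steps.

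## 1 Introduction

A Bayesian model $p(x,y)$ determines a posterior $\pi(x)=p(x|y)$ on $\mathbb R^d$, which is usually known only up to a constant. Variational inference replaces $\pi$ by a tractable distribution $q$ chosen to minimize $\mathsf{KL}(q,\pi)$, or equivalently to maximize the evidence lower bound (ELBO). In semi-implicit variational inference (Yin and Zhou, 2018), $q$ is a mixture $\int k_\theta(x|z)\,r(\mathrm dz)$. Lim and Johansen (2024) proposed to leave the mixing distribution $r$ unconstrained and to represent it by particles. Their algorithm, PVI, takes noisy gradient steps in $(\theta,z_1,\dots,z_M)$ and returns

$$q(x)=\frac1M\sum_{i=1}^M k_\theta(x|z_i).\tag{1}$$

Their analysis gives well-posedness and finite-time propagation of chaos for a modified flow, in which $\log q$ is replaced by $\log(q+\gamma)$. It also gives convergence of the mean-field flow under an assumed log-Sobolev inequality. It does not say how close (1) is to the posterior. They study the benefit of optimizing the mixing distribution by experiment, and they leave the design of kernels as an open question.

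Propagation of chaos suggests that the particles behave like independent samples, with error $M^{-1/2}$. Non-convexity suggests that local minima could be worse still. We show that, for smooth posteriors and narrow kernels, *every* local minimum is far more accurate than independent sampling. We work with the exact objective ($\gamma=0$) and finite $M$, and we assume neither log-concavity nor that $\pi$ is a mixture of the kernels.

Our main contributions are as follows. They hold for a fixed posterior satisfying Assumption 1, a width $M^{-a}$ with $a>0$ small, a mean map of rank $d$, and large $M$.

1. With Gaussian kernels, every second-order stationary point has total variation error at most $M^{-1+\varepsilon}$ (Theorem 1). The exponent is optimal (Proposition 2).
2. With variance-gamma kernels, every such point reproduces the shape of $\pi$ on bounded sets to any prescribed polynomial order (Theorem 2).
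3. Combined with tempering, this gives any prescribed polynomial order in total variation (Corollary 1).
4. Under uniform bounds on the network (Assumption 2), the discrete-time algorithm with Monte Carlo gradients reaches such accuracy in polynomially many steps (Theorem 3).

Section 2 introduces the kernels and the notion of stationarity. Section 3 states the results, and Section 4 presents the two estimates on which they rest. Related work, including the origin of several ideas that we use, is discussed in App. A. The proofs are in Apps. B–D.

## 2 On kernels and stable particle configurations

We write $\pi=e^{-V}$, $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\mathsf{TV}(q,\pi)=\frac12\int|q-\pi|$.

**Assumption 1** (Regularity of the posterior). The function $V$ is smooth, and each of its derivatives grows at most polynomially. There are $\nu\ge1$ and $c,C>0$ such that, for all $x$,
$$x\cdot\nabla V(x)\ge c\langle x\rangle^\nu-C,\qquad |\nabla V(x)|\le C\langle x\rangle^\nu .$$

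Bayesian logistic regression with a Gaussian prior satisfies this assumption. So does every finite mixture of non-degenerate Gaussians.

We use reparameterized kernels
$$k_\theta(x|z)=\kappa_\sigma(x-\mu_\theta(z)),\qquad \kappa_\sigma=\sigma^{-d}\kappa(\cdot/\sigma),$$
where $\mu_\theta:\mathbb R^{d_z}\to\mathbb R^d$ is, for instance, a neural network. There are two choices of $\kappa$.

- The *Gaussian kernel* is $\kappa=\mathcal N(0,I_d)$.
- The *variance-gamma kernel of order $s$*, for an integer $s\ge d+3$, is the law of $\sqrt{2G}\,W$, where $G\sim\mathrm{Gamma}(s,1)$ and $W\sim\mathcal N(0,I_d)$ are independent. Its density is the Matérn function, proportional to $|x|^{s-d/2}K_{s-d/2}(|x|)$. Its characteristic function is $(1+|\cdot|^2)^{-s}$.

The negative ELBO of (1) depends only on the means $m_i=\mu_\theta(z_i)$. Up to the constant $\log p(y)$, it equals
$$F(m_1,\dots,m_M)=\mathsf{KL}(q,\pi),\qquad q=\frac1M\sum_i\kappa_\sigma(\cdot-m_i).$$
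Let $u=\log(q/\pi)$, and let $\psi=\kappa_\sigma*u$ be the first variation with respect to the law of the means. Differentiation gives $M\nabla_{m_i}F=\nabla\psi(m_i)$ and

$$M\nabla^2F[v,v]=\sum_i v_i^\top\nabla^2\psi(m_i)v_i+\int\frac{\big(\sum_i v_i\cdot\nabla\kappa_\sigma(x-m_i)\big)^2}{Mq(x)}\,\mathrm dx.\tag{2}$$

**Definition 2.1** (Stability). A configuration $(m_i)$ is *$\eta$-stable* if $|M\nabla F|\le\eta$ and $M\nabla^2F\succeq-\eta I$.

**Proposition 1** (From particles to means). Fix $\theta$. Suppose that $\mu_\theta$ is $C^2$ near each $z_i$ and that each Jacobian $\nabla_z\mu_\theta(z_i)$ has rank $d$. If the negative ELBO has zero gradient and positive semidefinite Hessian in $(z_1,\dots,z_M)$, then the means are $0$-stable. In particular, this holds at every local minimum satisfying the rank condition.

*Proof.* The block-diagonal Jacobian $\mathsf J$ is onto, so $\mathsf J^\top\nabla F=0$ gives $\nabla F=0$. The Hessian in the particles is then $\mathsf J^\top\nabla^2F\,\mathsf J$, so $\nabla^2F\succeq0$. ∎

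The proposition does not depend on how $\theta$ was trained or regularized. The rank condition holds for the "Constant" kernel of Lim and Johansen, $\mu_\theta(z)=z$. It also holds for their "Skip" kernel, $\mu_\theta(z)=z+f_\theta(z)$, whenever $\|\nabla_zf_\theta\|<1$.

It can fail for their "Push" kernel, and then the conclusions below fail too. Take $\mu_\theta(z)=m+W_3\tanh(W_2\tanh(W_1z))$, with all $W_j=0$ and with $m$ minimizing $\kappa_\sigma*V$. This point is second-order stationary in all variables. However, $q$ is a single kernel, so $\mathsf{TV}(q,\pi)\to1$ as $\sigma\to0$. The same configuration of means has $\nabla F=0$, so first-order stationarity is not sufficient either.

## 3 Accuracy of Particle Variational Inference

In Theorems 1 and 2 and Corollary 1, the constants $A$ and $M_0$ depend only on $\pi$, $\kappa$, $a$, $\varepsilon$ and, where it appears, $t$. The width may be learned, provided that its value lies in the stated range.

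### 3.1 Gaussian kernels

**Theorem 1** (Total variation at every stable configuration). Let Assumption 1 hold, let $\kappa$ be Gaussian, and fix $a\in(0,1)$ and $\varepsilon>0$. There are $A$ and $M_0$ such that, for $M\ge M_0$ and $\sigma\in[M^{-1},M^{-a}]$, every $M^{-A}$-stable configuration satisfies
$$\mathsf{TV}(q,\pi)+\mathsf{KL}(q,\pi)\le\frac{M^\varepsilon}{M\sigma^{d+2}}.$$

The proof can be found in App. D.1. For $\sigma=M^{-a}$ with $a$ small, the exponent is as close to $-1$ as desired, in every dimension.

The bound has no smoothing bias term, because the optimized particles undo the kernel to all orders in $\sigma$. The total variation bound is also the *square* of what Pinsker's inequality would give from the KL bound.

**Proposition 2** (Lower bounds). Let Assumption 1 hold, let $\kappa$ be either kernel, and let $\sigma\le M^{-a}$ with $a>0$ fixed. For large $M$:

(i) every configuration has $\mathsf{TV}(q,\pi)\ge1/(7M)$;

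(ii) if the means are i.i.d. from any law, then $\mathbb E\,\mathsf{TV}(q,\pi)\ge cM^{-1/2}$, where $c>0$ does not depend on that law.

The proof can be found in App. D.4. Thus, to reach total variation error $\delta$, about $\delta^{-1}$ optimized particles suffice, whereas sampled particles number at least of order $\delta^{-2}$.

### 3.2 A kernel of higher order

The obstruction in Proposition 2(i) is that particles of mass $1/M$ cannot resolve a tail of mass $1/M$. The next result shows that, with the variance-gamma kernel, the shape of the posterior is recovered much more accurately away from the tails. Set
$$e_s=\frac{2s-2d-3}{4d+2},$$
and note that $e_s\to\infty$ as $s\to\infty$.

**Theorem 2** (Pointwise accuracy of arbitrary order). Let Assumption 1 hold, let $\kappa$ be variance-gamma of order $s$, and fix $a\in(0,1)$ and $\varepsilon>0$. There are $A$ and $M_0$ such that, for $M\ge M_0$ and $\sigma\in[M^{-1},M^{-a}]$, every $M^{-A}$-stable configuration satisfies
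$$\Big|\nabla\log\frac{q}{\pi}(x)\Big|\le\frac{M^\varepsilon}{\sigma}\Big(\frac1{M\sigma^{2d+2}\,\pi(x)}\Big)^{e_s}\qquad\text{for all }x\in\mathbb R^d.$$

The proof can be found in App. D.2. For example, given $N$, take $\sigma=M^{-1/(4d+4)}$ and $e_s\ge2N+2$. Then, uniformly over sets $E,E'$ of positive measure in a fixed ball,
$$\frac{q(E)}{q(E')}=\frac{\pi(E)}{\pi(E')}\big(1+O(M^{-N})\big).$$

Tempering pushes the unresolved tail further out, which makes the result global.

**Corollary 1** (Total variation of arbitrary order). In the setting of Theorem 2, fix $t\in[1,e_s]$. There are $A$ and $M_0$ with the following property. Let $M\ge M_0$ and $\sigma\in[M^{-1},M^{-a}]$, and let the configuration be $M^{-A}$-stable for the target $\pi_t\propto\pi^{1/t}$. Then $Q=q^t/\int q^t$ satisfies
$$\mathsf{TV}(Q,\pi)\le\frac{M^\varepsilon}{\sigma}\big(M\sigma^{2d+2}\big)^{-t}.$$

The proof can be found in App. D.3. For $t>1$, the density $Q$ is determined by the $M$ particles but is not of the form (1), so there is no conflict with Proposition 2.

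### 3.3 The practical algorithm

**Assumption 2** (Regularity of the network). The map $(\theta,z)\mapsto\mu_\theta(z)$ is $C^5$ on $\mathbb R^{d_\theta}\times\mathbb R^{d_z}$, with bounded derivatives of orders one to five. Moreover, $\nabla_z\mu_\theta\nabla_z\mu_\theta^\top\succeq cI_d$ for some $c>0$.

This holds for the Constant kernel. It also holds for a smooth Skip network whose weights and inputs pass through $\tanh$, and whose output is scaled so that $\|\nabla_zf_\theta\|\le\frac12$.

We consider PVI with identity preconditioners, no penalty on $\theta$, reference distribution $\mathcal N(0,I)$ and a fixed width. Given $(\theta,Z)$ and any $L\ge1$, let
$$\widehat g_i(\theta,Z)=\frac1L\sum_{l=1}^L\nabla u(m_i+\sigma\xi_l),$$
where the $\xi_l\sim\kappa$ are drawn afresh for each of the two updates below. With independent standard Gaussian vectors $W_{k,i}$, the iteration is

$$\begin{aligned}
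\theta_{k+1}&=\theta_k-\frac hM\sum_i\nabla_\theta\mu_{\theta_k}(Z_{k,i})^\top\widehat g_i(\theta_k,Z_k),\\
Z_{k+1,i}&=Z_{k,i}-h\nabla_z\mu_{\theta_{k+1}}(Z_{k,i})^\top\widehat g_i(\theta_{k+1},Z_k)-h\lambda Z_{k,i}+\sqrt{2\lambda h}\,W_{k,i}.
\end{aligned}\tag{3}$$

**Theorem 3** (Polynomially many steps suffice). Let Assumptions 1 and 2 hold, let $\kappa$ be either kernel, and fix $A,N>0$. There is $c_0$ such that the following holds for large $M$ and all $\sigma\in[M^{-1},1]$. Run (3) with
$$\lambda=M^{-c_0},\qquad h=\lambda^4,\qquad K=\lceil\lambda^{-19/4}\rceil,$$
from any initialization with $|Z_{0,i}|\le M$ and $|\mu_{\theta_0}(Z_{0,i})|\le M$. Then the means at a uniformly chosen iteration $k<K$ are $M^{-A}$-stable with probability at least $1-M^{-N}$.

The proof can be found in App. D.5. For $A$ large and $\sigma\le M^{-a}$, the output therefore satisfies Theorem 1, Theorem 2 or Corollary 1, according to the kernel and target used.

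## 4 Theoretical analysis

Suppose that Theorem 1, Theorem 2 or Corollary 1 were false. There would then be a sequence of $\eta$-stable counterexamples with
$$M\to\infty,\qquad M^{-1}\le\sigma\le M^{-a},\qquad \eta=O(M^{-N})\ \text{ for every }N.$$
It therefore suffices to prove the bounds, for large $M$, along an arbitrary sequence of this kind. We fix one. Constants $c,C$ do not depend on $M$.

A quantity is *negligible* if it is $O(M^{-N})$ for every $N$. We write $\mathcal A\prec\mathcal B$ if, for all $\delta,N>0$, we have $\mathcal A\le M^\delta\mathcal B+M^{-N}$ for large $M$.

Let $I$ be uniform on $\{1,\dots,M\}$ and let $\xi\sim\kappa$ be independent of it. Set $Y=m_I$ and $X=Y+\sigma\xi$, so that $X\sim q$. Define
$$\mathcal I_b=\int\pi^b|\nabla u|^2q,\qquad \mathsf H^2=\int(\sqrt q-\sqrt\pi)^2,\qquad \Lambda=\frac1{M\sigma^{d+2}}.$$

The first estimate bounds the weighted Fisher information by the negative curvature of $\psi$ at the particles. It uses only first-order stationarity. We write $x_-=\max(-x,0)$.

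**Proposition 3** (The smoothing bias cancels to all orders). Under Assumption 1, for either kernel and every fixed $b\ge0$,
$$\mathcal I_b\prec\mathbb E\big[\pi^b(Y)\,(\Delta\psi(Y))_-\big].$$

The second estimate says that few particles can sit where $\psi$ has negative curvature. If many did, they could move together so as to lower the first term of (2) while leaving $q$ almost unchanged.

**Proposition 4** (Few particles see negative curvature). Let $n\ge1$ be any fixed integer for the Gaussian kernel, and let $n=2s-d-1$ for the variance-gamma kernel. Let $\mathcal C$ be a cube of side $\sigma$ containing $M_{\mathcal C}\ge1$ of the means, and let $\rho\in(0,1]$. Then all but at most $C\rho^{-d}$ of these means satisfy
$$\nabla^2\psi(m_i)\succeq-\Big(\eta+\frac{C\rho^{2n-2}}{\sigma^2M_{\mathcal C}}\Big)I_d.$$

We call the remaining means *exceptional*. The case $b=0$, $\rho=1$ gives a first bound.

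**Proposition 5** (Fisher and Hellinger bounds). Under Assumption 1, for either kernel, $\mathcal I_0\prec\Lambda$ and $\mathsf H^2\prec\Lambda$.

The proofs can be found in App. C. Proposition 5 gives only $\mathsf{TV}\prec\Lambda^{1/2}$. The improvements come from the weights $\pi^b$, which suppress the tails. For the Gaussian kernel we show that $\mathcal I_1\prec\Lambda^2$.

For the variance-gamma kernel we study gaps between the particles. A gap forces a lower bound on $\mathcal I_b$. On the other hand, $\nabla\psi$ nearly vanishes at the particles, so small gaps force the derivatives of $\psi$ to be small. Propositions 3 and 4 make these two facts incompatible unless the gaps are polynomially small in $M$.

## 5 Conclusion, Limitations, and Future Work

For smooth confining posteriors and narrow kernels, a mean map of full rank makes every local minimum of PVI accurate well beyond the Monte Carlo rate. This quantifies the benefit of optimizing the mixing distribution. It also gives two principles for kernel design: keep the Jacobian in the particle onto, as a contractive skip connection does, and use a kernel with polynomial Fourier decay when a guarantee of high order is wanted.

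The results are asymptotic in $M$. We do not track $M_0$, which depends on the dimension and on the barriers between modes. The rates are measured in particles, not in gradient evaluations, and the polynomial in Theorem 3 is large. The rank condition excludes $d_z<d$, and we do not treat widths that depend on $z$. We have not tried to optimize $e_s$. We do not know whether Theorem 2 has an analogue of arbitrary order for the Gaussian kernel.

## A Related work

*Mixtures and semi-implicit inference.* Lambert et al. (2022) derived Wasserstein flows for Gaussian mixtures. The closest analysis of our objective is that of Huix et al. (2024). They prove a descent lemma, and they show that the best $M$-atom mixture has KL error $O(\log M/M)$ when the target is itself a mixture of the kernel and an integrability condition holds. Petit-Talamon et al. (2025) extend the approximation bound to unequal variances. Recent optimization guarantees for semi-implicit methods concern stationarity (Yu et al., 2026; Wang et al., 2026). These results do not bound the error at an arbitrary local minimum. The *existence* of mixing densities that remove smoothing bias to high order is classical (Kruijer et al., 2010).

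*Rates for interacting particles.* For Stein variational gradient descent, Banerjee et al. (2025) and Liu et al. (2026) obtain the rate $M^{-1/2}$ in kernel Stein discrepancy. Xu et al. (2022) obtain faster rates for global minimizers of kernel discrepancies. Chen et al. (2025) consider stationary points of the maximum mean discrepancy whose discrepancy tends to zero, and show that they integrate fixed functions of the Hilbert space faster than that discrepancy decays. Our bounds hold uniformly over all events and do not assume convergence.

*Ideas used in the proofs.* Testing stationarity against a diffusion, as in Proposition 3, is a form of the flow interchange of Matthes et al. (2009). Exchanging a mollifier with a test function is standard for blob methods (Carrillo et al., 2019). The derivative bound (9) adapts an integration-by-parts argument of Jiang and Zhang (2009).

Proposition 4 is related to null-direction arguments for overparameterized problems (Boumal et al., 2016; Liu et al., 2019). Step 1 of App. D.2 is a scattered-zeros estimate (Narcowich et al., 2005). Sloan and Womersley (2009) showed that stationarity together with small gaps characterizes spherical designs, whereas here the smallness of the gaps is itself deduced.

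That noise finds second-order stationary points is due to Ge et al. (2015) and Jin et al. (2021). We include a proof because (3) alternates its updates and adds no Gaussian noise to $\theta$. The notation $\prec$ is modelled on Erdős et al. (2013).

## B On Assumption 1 and the kernels

**Lemma B.1.** Under Assumption 1, $V(x)\ge c|x|-C$. Moreover, every positive $C^1$ probability density $\tilde q$ satisfies
$$\mathsf{TV}(\tilde q,\pi)\le C\int\Big|\nabla\log\frac{\tilde q}\pi\Big|\tilde q,\qquad \int(\sqrt{\tilde q}-\sqrt\pi)^2\le C\int\Big|\nabla\log\frac{\tilde q}\pi\Big|^2\tilde q.$$

*Proof.* The first claim follows by integrating along rays. The rest is a standard Lyapunov argument (Bakry et al., 2008).

For $\zeta=x/\langle x\rangle$, we have $\zeta\cdot\nabla V-\nabla\cdot\zeta\ge c-C1_B$ for some ball $B$. Integration by parts against a cutoff gives
$$c\int f\,\mathrm d\pi\le\int|\nabla f|\,\mathrm d\pi+C\int_Bf\,\mathrm d\pi$$
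for locally Lipschitz, integrable $f\ge0$. Apply this to $|f-f_B|$, where $f_B$ is the average over $B$, and use the $L^1$ Poincaré inequality on $B$. This gives
$$\int|f-\pi(f)|\,\mathrm d\pi\le C\int|\nabla f|\,\mathrm d\pi.$$
Taking $f=\tilde q/\pi$ proves the total variation bound.

By Cheeger's inequality, $\pi$ also satisfies the $L^2$ Poincaré inequality. Apply it to $\sqrt f$, and note that $\int(\sqrt f-1)^2\mathrm d\pi\le2\operatorname{Var}_\pi\sqrt f$. ∎

**Lemma B.2.** Let $\kappa$ be variance-gamma of order $s$. Put $n=2s-d-1$ and $\mathsf A=(1-\sigma^2\Delta)^s$. Then:

(i) $\mathsf A\kappa_\sigma=\delta_0$;

(ii) $\kappa\in C^n$, $|\nabla\log\kappa|\le1$, and $|\nabla^j\kappa|\le C\kappa$ for $j\le n$;

(iii) for $|\alpha|\le2s-1$, the weak derivative $\partial^\alpha\kappa$ satisfies $\int e^{3|x|/4}|\partial^\alpha\kappa|<\infty$.

In particular, $|\nabla\log q|\le\sigma^{-1}$ and $|\nabla^j\log q|\le C\sigma^{-j}$ for $1\le j\le n$.

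*Proof.* The characteristic function gives (i) and $\kappa\in C^n$. The bounds in (ii) follow from three facts about Bessel functions:

- $(r^pK_p(r))'=-r^pK_{p-1}(r)$;
- $K_{p-1}\le K_p$ for $p\ge\frac12$;
- the ratio of any two of the functions $K_p(r)$ tends to $1$ as $r\to\infty$.

For (iii), write $\kappa=\Gamma(s)^{-1}\int_0^\infty t^{s-1}e^{-t}g_t\,\mathrm dt$ with $g_t=\mathcal N(0,2tI_d)$. Then use
$$\int e^{3|x|/4}|\partial^\alpha g_t|\le Ct^{-|\alpha|/2}(1+t)^Ce^{9t/16}.\qquad∎$$

Call a random variable *tame* if each of its moments is bounded along the sequence fixed in Section 4. A tame variable exceeds $M^\delta$ with negligible probability, for every $\delta>0$.

**Lemma B.3.** The following variables are tame:
$$X,\qquad Y,\qquad \sigma^j\nabla^jq(X)/q(X),\qquad \sigma^j\nabla^ju(X),\qquad \sigma^2\nabla^2\psi(Y).$$
Here $j\ge1$, with $j\le n$ for the variance-gamma kernel. Moreover, if $T$ and $\xi'$ are tame, $U\ge0$ and $\mathbb EU^2\le M^C$, then for fixed $b\ge0$,

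$$\mathbb E\big[|T|\,\pi^b(X+\sigma\xi')\,U\big]\prec\mathbb E\big[\pi^b(X)\,U\big].\tag{4}$$

*Proof.* We have $\sigma^j\nabla^jq(X)/q(X)=\mathbb E[\nabla^j\kappa(\xi)/\kappa(\xi)\mid X]$, which is tame by Jensen's inequality.

Next fix $k\ge0$ and let $\zeta(x)=\langle x\rangle^kx$. Writing $Y=X-\sigma\xi$ and using Assumption 1, we obtain for small $\sigma$
$$\mathbb E[Y\cdot\nabla V(X)\mid Y]\ge(c-C\sigma)\langle Y\rangle^\nu-C\ge c'\langle Y\rangle-C.$$
Integration by parts gives
$$-\mathbb E[\zeta(Y)\cdot\nabla\log q(X)]=\mathbb E[\nabla\cdot\zeta(X)]+\mathbb E[(\zeta(X)-\zeta(Y))\cdot\nabla\log q(X)]\le\mathbb E[\langle Y\rangle^kT_0],$$
where $T_0=C\langle\xi\rangle^{k+1}(1+\sigma|\nabla\log q(X)|)$ is tame. Stability gives
$$\mathbb E[\zeta(Y)\cdot\nabla u(X)]=\mathbb E[\zeta(Y)\cdot\nabla\psi(Y)]\le\eta\,\mathbb E\langle Y\rangle^{k+1}.$$
Since $\nabla V=\nabla u-\nabla\log q$, these three bounds yield
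$$(c'-\eta)\,\mathbb E\langle Y\rangle^{k+1}\le\mathbb E[\langle Y\rangle^k(T_0+C)].$$
By Hölder's inequality, $Y$ is tame. The other variables are then tame by the polynomial growth of the derivatives of $V$.

For (4), note that $|V(X+\sigma\xi')-V(X)|$ is at most $\sigma$ times a tame variable, and that $\sigma\le M^{-a}$. Outside an event of negligible probability, we therefore have $\pi^b(X+\sigma\xi')\le2\pi^b(X)$ and $|T|\le M^\delta$. The contribution of that event is negligible by Cauchy–Schwarz, because $\pi$ is bounded. ∎

## C Proofs in Section 4

### C.1 Proof of Proposition 3

Put $\omega=\pi^b$ and
$$J=\nabla q+q\nabla V=q\nabla u.$$
Let $\mathcal P$ be the class of smooth functions, possibly depending on $M$, whose derivatives of each order (including zero) are bounded by a polynomial uniformly in $M$. The class $\omega\mathcal P\subset\mathcal P$ is closed under differentiation and under multiplication by $\mathcal P$. For each $M$, the density $q$ decays exponentially, which justifies the integrations by parts below.

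For each integer $N\ge3$, we construct a vector field $\zeta$ with entries in $\omega\mathcal P$ such that

$$\mathbb E\big[\omega(Y)\Delta\psi(Y)+\zeta(Y)\cdot\nabla\psi(Y)\big]=-\mathcal I_b+\sigma R+O(\sigma^{N-2}),\qquad |R|\prec\mathcal I_b.\tag{5}$$

This proves the proposition. Indeed, the term containing $\zeta$ is $O(\eta)$, the term $\sigma R$ can be absorbed because $\sigma\le M^{-a}$, and $N$ is arbitrary.

**An algebraic identity.** Call an operator *admissible* if it is a finite sum $\mathsf D=\sum_{j=0}^k\sigma^{2j}\mathsf D_j$, where $\mathsf D_j$ is a vector-valued differential operator of order at most $2j$ with coefficients in $\omega\mathcal P$. For such an operator,

$$\mathsf Dq=\frac{\mathsf D\pi}{\pi}\,q+\sigma\sum_{|\alpha|\le2k-1}(\sigma\partial)^\alpha(c_\alpha J)\tag{6}$$

in the sense of distributions, where the matrices $c_\alpha$ have entries in $\omega\mathcal P$.

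To see this, write $q=\pi f$ and apply Leibniz' rule to $\mathsf D_j(\pi f)$. The terms in which $f$ is not differentiated sum to $f\,\mathsf D_j\pi$. The others contain at most $2j-1$ derivatives of $\nabla f=J/\pi$. Moving the coefficients inside the derivatives gives (6).

**The choice of $\zeta$.** For each kernel, we shall define an admissible $\mathsf D$, depending on $\zeta$, for which
$$\mathsf D\pi/\pi=\zeta_0-(1+\sigma^2\mathsf S)\zeta.$$
Here $\zeta_0\in\omega\mathcal P$, and $\mathsf S$ is a differential operator with coefficients in $\mathcal P$. Neither depends on $\zeta$. We take $\zeta=\sum_{j<N}(-\sigma^2\mathsf S)^j\zeta_0$, so that

$$\mathsf D\pi/\pi\in\sigma^{2N}\mathcal P.\tag{7}$$

**The variance-gamma kernel.** Define
$$\mathsf Df=\nabla(\omega\,\mathsf Af)-\zeta\,\mathsf Af-\mathsf A\big(\omega(\nabla f+f\nabla V)\big).$$
When $\mathsf A$ is expanded, the derivatives of order $2j+1$ multiplying $\sigma^{2j}$ cancel. Hence $\mathsf D$ is admissible with $k=s$. We have $\zeta_0=\nabla(\omega\mathsf A\pi)/\pi$, and $\mathsf S$ is multiplication by $\sigma^{-2}(\mathsf A\pi/\pi-1)$.

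By Lemma B.2(i), $\mathsf Aq$ is the law of $Y$. The left side of (5) therefore equals
$$-\int\big(\kappa_\sigma*[\nabla(\omega\mathsf Aq)-\zeta\mathsf Aq]\big)\cdot\nabla u=-\mathcal I_b-\int(\kappa_\sigma*\mathsf Dq)\cdot\nabla u.$$
Insert (6). Since $|\nabla\psi|\le\sigma^{-1}+C\langle x\rangle^\nu$, the first term of (6) contributes $O(\sigma^{2N-1})$ by (7). Each remaining term is at most $C\sigma$ times
$$\iint\sigma^{-d}\Big|\partial^\alpha\kappa\Big(\frac{x-y}\sigma\Big)\Big|\,\omega(y)\langle y\rangle^C\,q(y)|\nabla u(y)|\,|\nabla u(x)|\,\mathrm dx\,\mathrm dy.$$
Because $\log q$ is $\sigma^{-1}$-Lipschitz,
$$q(y)|\nabla u(y)||\nabla u(x)|\le\tfrac12e^{|x-y|/(2\sigma)}\big(q(y)|\nabla u(y)|^2+q(x)|\nabla u(x)|^2\big).$$
Let $\xi'$ be independent of $X$, with density proportional to $e^{|x|/2}|\partial^\alpha\kappa(x)|$. It is tame by Lemma B.2(iii). With $X'=X+\sigma\xi'$, the double integral is at most
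$$C\,\mathbb E\big[\big(\omega(X)\langle X\rangle^C+\omega(X')\langle X'\rangle^C\big)|\nabla u(X)|^2\big].$$
By (4), this is $\prec\mathcal I_b$, which proves (5).

**The Gaussian kernel.** Expanding monomials in Hermite polynomials gives
$$(-x)^\beta\kappa_\sigma=\sum_{\alpha\le\beta}c_{\alpha\beta}\,\sigma^{|\alpha|+|\beta|}\partial^\alpha\kappa_\sigma,$$
where only even values of $|\alpha|+|\beta|$ occur. For $g\in\omega\mathcal P$, define
$$\mathsf T_gf=\sum_{|\beta|<N}\frac{\partial^\beta g}{\beta!}\sum_{\alpha\le\beta}c_{\alpha\beta}\,\sigma^{|\alpha|+|\beta|}\partial^\alpha f.$$
Thus $\mathsf T_g$ is multiplication by $g$, plus terms of the form $\sigma^{2j}$ times an operator of order at most $j$, with $j\ge1$.

Taylor-expand $g(Y)$ around $X$. The remainder is $\sigma^N$ times a tame variable. So whenever $\phi(X)$ is tame,
$$\mathbb E[g(Y)\phi(X)]=\int\phi\,\mathsf T_gq+O(\sigma^N).$$
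Apply this with $\phi=\sigma^2\Delta u$ and with $\phi=\sigma\nabla u$, and integrate by parts. The left side of (5) becomes

$$-\mathcal I_b-\int\mathsf Dq\cdot\nabla u+O(\sigma^{N-2}),\qquad \mathsf Df=\nabla\mathsf T_\omega f-\mathsf T_\zeta f-\omega(\nabla f+f\nabla V).\tag{8}$$

The leading part of $\mathsf D$ has order zero, and the part carrying $\sigma^{2j}$ has order at most $j+1\le2j$. So $\mathsf D$ is admissible. Here $\zeta_0=\nabla(\mathsf T_\omega\pi)/\pi$ and $\mathsf T_\zeta\pi/\pi=(1+\sigma^2\mathsf S)\zeta$.

Let $\mathcal J_j=\int|\sigma^j\nabla^jJ|^2\,\omega/q$, so that $\mathcal J_0=\mathcal I_b$. Insert (6) and (7) into (8), and use (4) and Cauchy–Schwarz. This reduces (5) to the claim

$$\mathcal J_j\prec\mathcal J_0\qquad\text{for each fixed }j.\tag{9}$$

By Lemma B.3, $\sigma^{j+1}\nabla^jJ(X)/q(X)$ is tame, so $\mathcal J_j=O(\sigma^{-2})=O(M^2)$. For $j\ge1$, one integration by parts gives
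$$\mathcal J_j\le C\int\frac\omega q\,|\sigma^{j-1}\nabla^{j-1}J|\Big(|\sigma^{j+1}\nabla^{j+1}J|+\sigma\Big|\nabla\log\frac\omega q\Big|\,|\sigma^j\nabla^jJ|\Big).$$
The variable $\sigma\nabla\log(\omega/q)(X)$ is tame. Hence Cauchy–Schwarz and (4) give
$$\mathcal J_j^2\prec\mathcal J_{j-1}(\mathcal J_{j+1}+\mathcal J_j).$$

Fix $N'>0$, and put
$$\tilde{\mathcal J}_j=M^{-N'}+\max_{i\le j}\mathcal J_i,\qquad t_j=\frac{\log(\tilde{\mathcal J}_j/\tilde{\mathcal J}_{j-1})}{\log M}\ge0.$$
We have $\tilde{\mathcal J}_j^2\le M^{o(1)}\tilde{\mathcal J}_{j-1}\tilde{\mathcal J}_{j+1}$. This is trivial if $\tilde{\mathcal J}_j=\tilde{\mathcal J}_{j-1}$, and otherwise it follows from the preceding bound. Thus $t_{j+1}\ge t_j-o(1)$.

For every fixed $k$, we also have $t_j+\dots+t_{j+k-1}\le N'+2+o(1)$. Therefore $\limsup t_j\le(N'+2)/k$ for all $k$, and so $t_j\to0$. It follows that $\mathcal J_j\le M^{o(1)}(\mathcal J_0+M^{-N'})$, which is (9). ∎

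### C.2 Proof of Proposition 4

Divide $\mathcal C$ into $\lceil1/\rho\rceil^d$ subcubes of side at most $\rho\sigma$. Let $D$ be the dimension of the space of polynomials of degree less than $n$. It suffices to show that, among any $D+1$ particles whose means lie in one subcube, at least one satisfies the stated bound.

For each of these particles, let $w_i$ be a unit eigenvector for the least eigenvalue $\lambda_i$ of $\nabla^2\psi(m_i)$. By a dimension count, there is a unit vector $(t_i)$ such that
$$\sum_it_i\,w_i\cdot\nabla P(m_i)=0\qquad\text{for every polynomial }P\text{ of degree less than }n.$$
Set $v_i=t_iw_i$ for these particles, and $v_i=0$ for all others. Taylor-expand $m\mapsto\kappa_\sigma(x-m)$ to degree $n-1$ at the centre of the subcube. This gives
$$\Big|\sum_iv_i\cdot\nabla\kappa_\sigma(x-m_i)\Big|\le C(\rho\sigma)^{n-1}\sup_{m\in\mathcal C}|\nabla^n\kappa_\sigma(x-m)|.$$
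We also have $Mq(x)\ge M_{\mathcal C}\inf_{m\in\mathcal C}\kappa_\sigma(x-m)$. For both kernels,
$$\int\frac{\sup_{|e|\le\sqrt d}|\nabla^n\kappa(x-e)|^2}{\inf_{|e|\le\sqrt d}\kappa(x-e)}\,\mathrm dx<\infty.$$
So (2) and stability give
$$-\eta\le\sum_it_i^2\lambda_i+\frac{C\rho^{2n-2}}{\sigma^2M_{\mathcal C}}.$$
The largest of the $\lambda_i$ therefore satisfies the stated bound. ∎

### C.3 Proof of Proposition 5

Tile $\mathbb R^d$ by cubes of side $\sigma$, and apply Proposition 4 with $\rho=1$. We bound $\mathbb E(\Delta\psi(Y))_-$.

At most $CM^{d\delta}\sigma^{-d}$ cubes meet the ball $\{|x|\le M^\delta\}$, and the other cubes contribute negligibly. In each cube, the non-exceptional means contribute at most $C\sigma^{-2}/M$, apart from terms that sum to at most $d\eta$.

The exceptional means in these cubes have total probability at most $CM^{d\delta}\sigma^{-d}/M$. Since $\sigma^2\Delta\psi(Y)$ is tame, (4) shows that their contribution is $\prec M^{d\delta}\Lambda$.

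As $\delta$ is arbitrary, Proposition 3 gives $\mathcal I_0\prec\Lambda$. Lemma B.1 then gives $\mathsf H^2\prec\Lambda$. ∎

## D Proofs in Section 3

### D.1 Proof of Theorem 1

**Step 1: $\mathcal I_1\prec\Lambda^2$.** Fix $\delta,N>0$. Apply Proposition 4 to each cube of the tiling with $\rho=M^{-\delta}$. Take $n$ so large that $(\Delta\psi)_-\le M^{-N}$ at every non-exceptional mean.

Let $S$ be the set of exceptional indices, and let $q_S=M^{-1}\sum_{i\in S}\kappa_\sigma(\cdot-m_i)$. Each cube contains at most $CM^{d\delta}$ exceptional means, so
$$q_S\le\min(q,\varsigma),\qquad \varsigma:=CM^{d\delta}\sigma^2\Lambda.$$
Since $X$ is tame, it follows that $\int q_S\prec\varsigma$. The inequality $\pi\le2q+2(\sqrt q-\sqrt\pi)^2$ and Proposition 5 then give

$$\int\frac{\pi q_S^2}{q}\le2\varsigma\int q_S+2\varsigma\,\mathsf H^2\prec M^{2d\delta}\sigma^2\Lambda^2.\tag{10}$$

Gaussian integration by parts gives $\Delta\psi(Y)=\sigma^{-1}\mathbb E[\xi\cdot\nabla u(X)\mid I]$. By Proposition 3, (4) and Cauchy–Schwarz,
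$$\mathcal I_1\prec M^{-N}+\frac1\sigma\int\pi|\nabla u|\,q_S\le M^{-N}+\frac1\sigma\,\mathcal I_1^{1/2}\Big(\int\frac{\pi q_S^2}q\Big)^{1/2}.$$
With (10), this yields $\mathcal I_1\prec M^{-N}+M^{2d\delta}\Lambda^2$. Since $\delta$ and $N$ are arbitrary, the claim follows.

**Step 2: total variation.** Let $B=\{|x|\le M^\delta\}$. We have $q=\sqrt{\pi q}+(\sqrt q-\sqrt\pi)\sqrt q$, so
$$\int_B|\nabla u|\,q\le|B|^{1/2}\mathcal I_1^{1/2}+\mathsf H\,\mathcal I_0^{1/2}\prec M^{d\delta/2}\Lambda.$$
The integral over the complement of $B$ is negligible. Lemma B.1 gives $\mathsf{TV}(q,\pi)\prec\Lambda$.

**Step 3: KL divergence.** For $f>0$, we have $f\log f-f+1\le C(1+(\log f)_+)(\sqrt f-1)^2$. Hence
$$\mathsf{KL}(q,\pi)\le C\int(1+u_+)(\sqrt q-\sqrt\pi)^2.$$
Here $u_+\le d\log M+C\langle x\rangle^C$. The integral over $B$ is at most $M^{C\delta}\mathsf H^2$ for large $M$, and the rest is negligible. So $\mathsf{KL}(q,\pi)\prec\Lambda$.

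Since $\Lambda\ge M^{-1}$, both bounds have the stated form. ∎

### D.2 Proof of Theorem 2

Let $n=2s-d-1$, so that $2n\ge2s+1$. Let $B_*=\{|x|\le\log^2M\}$. Outside $B_*$, the density $\pi$ is uniformly negligible. On $3B_*$, each derivative of $V$ is bounded by a power of $\log M$. Consequently, for large $M$, the following hold on $3B_*$.

- The density $\pi$ varies by at most a factor of $2$ over distances $O(\sigma)$.
- We have $\mathsf A\pi\ge\pi/2$.
- We have $|\nabla^j\psi|\le C\sigma^{-j}$ for $1\le j\le2n$.

For the last point, write $\psi=\kappa_\sigma*\log q+\kappa_\sigma*V$. In the first convolution, put at most $n$ derivatives on $\kappa_\sigma$ and between $1$ and $n$ derivatives on $\log q$.

Set $\ell=4d+2$, and define
$$\rho(x)=\min\Big\{1,\frac{\min_i|x-m_i|}\sigma\Big\},\qquad \Xi=\max\Big\{\frac1M,\ \sup_x\pi(x)\rho(x)^\ell\Big\},\qquad \bar\rho(x)=\min\Big\{1,\Big(\frac\Xi{\pi(x)}\Big)^{1/\ell}\Big\}.$$
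Thus $\rho$ measures the gaps, and $\rho\le\bar\rho$. Both $\Xi$ and $\bar\rho$ are bounded below by powers of $M$, so they absorb negligible terms. Our aim is to show that $\Xi\prec\sigma^{-d}\Lambda$.

**Step 1: small gaps make $\psi$ flat.** We claim that

$$\sigma^j|\nabla^j\psi(x)|\le C\bar\rho(x)^{2n-j}\qquad\text{for }x\in2B_*,\ 1\le j\le2n.\tag{11}$$

We may assume that $\bar\rho(x)<\frac12$ and $j<2n$. By equivalence of norms, there is $C_1\ge1$ such that every polynomial $P$ of degree at most $2n-2$ satisfies $\sup|\nabla P|\le C_1R^{-1}\sup|P|$ on any ball of radius $R$.

Let $R_0=2\sigma\bar\rho(x)$, and let $B$ be the ball of radius $4C_1R_0$ about $x$. On $B$, we have $\rho\le2\bar\rho(x)<1$. So every point of $B$ lies within $R_0$ of a mean, and hence within $2R_0$ of a mean that belongs to $B$. It follows that
$$\sup_B|P|\le2\max_{m_i\in B}|P(m_i)|.$$

Now let $P$ be the Taylor polynomial of degree $2n-2$, at $x$, of a component of $\nabla\psi$. Stability gives
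$$|P(m_i)|\le\eta+C\sigma^{-2n}R_0^{2n-1}\le C\sigma^{-2n}R_0^{2n-1}\qquad\text{for }m_i\in B.$$
Therefore $|\nabla^{j-1}P(x)|\le C\sigma^{-2n}R_0^{2n-j}$, which is (11).

**Step 2: an upper bound on $\mathcal I_b$.** Let $\mathcal C$ be a cube of the tiling that meets $B_*$, and let $x$ be its centre. Apply Proposition 4 with $\rho=\bar\rho(x)$, and use (11) with $j=2$ at the exceptional means. This gives
$$\sum_{m_i\in\mathcal C}(\Delta\psi(m_i))_-\le C\sigma^{-2}\bar\rho(x)^{2n-2-d}.$$
Choose $b=(2n-2-d)/\ell>0$, so that $\pi^b\bar\rho^{\,2n-2-d}\le\Xi^b$. There are at most $C\sigma^{-d}\log^{2d}M$ such cubes, and the means outside $B_*$ contribute negligibly. Proposition 3 gives

$$\mathcal I_b\prec\Lambda\,\Xi^b.\tag{12}$$

**Step 3: a gap forces an error.** If $\Xi=1/M$, there is nothing to prove. Otherwise, choose $x$ with $\pi(x)\rho(x)^\ell=\Xi$. This point lies in $B_*$. On $B(x,\sigma)$, the density $q$ is within a factor $e$ of $q(x)$.

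Suppose first that $q(x)\le\pi(x)/(8e)$. Then $q\le\pi/4$ on $B(x,\sigma)$, so $\mathsf H^2\ge c\sigma^d\pi(x)\ge c\sigma^d\Xi$. Proposition 5 gives $\Xi\prec\sigma^{-d}\Lambda$.

Suppose instead that $q(x)>\pi(x)/(8e)$. Let $R=\sigma\rho(x)$. The open ball $B=B(x,R)$ contains no mean. Take a smooth $\varphi\ge0$, supported in $B$, with
$$\int\varphi\ge cR^d,\qquad |\mathsf A\varphi|\le C\rho(x)^{-2s}.$$
Let $f=q/\pi$, and let $f_B$ be its average over $B$. Since $\mathsf Aq=0$ on $B$, we have $\int f\pi\,\mathsf A\varphi=0$. The $L^1$ Poincaré inequality on $B$ then gives
$$c\,f_B\,\pi(x)R^d\le f_B\int\varphi\,\mathsf A\pi=\int(f_B-f)\,\pi\,\mathsf A\varphi\le C\pi(x)\rho(x)^{-2s}R\int_B|\nabla f|.$$
On $B$, the function $f$ is comparable to $f_B$. So the average of $|\nabla u|$ over $B$ is at least $c\rho(x)^{2s}/R$. By Jensen's inequality,
$$\mathcal I_b\ge c\,\sigma^{d-2}\pi(x)^{b+1}\rho(x)^{4s+d-2}=c\,\sigma^{d-2}\,\Xi^{b+1},$$
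where we used $\ell(b+1)=4s+d-2$. Comparison with (12) gives $\Xi\prec\sigma^{2-d}\Lambda$.

In all cases, $\Xi\prec\sigma^{-d}\Lambda=(M\sigma^{2d+2})^{-1}$.

**Step 4: conclusion.** We have $u=\mathsf A\psi$. On $B_*$, the bound (11) with $j\le2s+1$ therefore gives
$$\sigma|\nabla u|\le C\bar\rho^{\,2n-2s-1}\le C(\Xi/\pi)^{e_s}.$$
This proves the theorem on $B_*$.

Outside $B_*$, we have $M\pi(x)\le e^{-c|x|}$ and $\sigma|\nabla u(x)|\le1+C\langle x\rangle^\nu$. So the bound holds there too for large $M$. ∎

### D.3 Proof of Corollary 1

The target $\pi_t$ satisfies Assumption 1. Define $u$ and $\mathsf H$ relative to $\pi_t$. Fix $\delta\in(0,a/\nu)$, and put $\Xi_\delta=M^\delta\sigma^{-d}\Lambda$.

Since $\log q$ is $\sigma^{-1}$-Lipschitz, Proposition 5 gives, for all $x$ and large $M$,
$$q(x)\le C\sigma^{-d}\int_{B(x,\sigma)}q\le C\sup_{B(x,\sigma)}\pi_t+C\sigma^{-d}\mathsf H^2\le C(\pi_t(x)+\Xi_\delta).$$
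On $\{|x|\le M^\delta\}$, we have $\sigma|\nabla u|\le C$. Together with Theorem 2 and $t\le e_s$, this gives
$$\sigma|\nabla u|\le C\min\{1,\Xi_\delta/\pi_t\}^t.$$
Hence $q^t|\nabla u|\le C\sigma^{-1}\Xi_\delta^t$ on this ball. The integral of $q^t|\nabla u|$ outside the ball is negligible, because $q\le C\sigma^{-d}$ and $X$ is tame. Therefore
$$\int q^t|\nabla u|\prec\sigma^{-1}(\sigma^{-d}\Lambda)^t.$$

Since $X$ is tame, $q$ gives mass at least $\frac12$ to a fixed ball, and so $\int q^t\ge c$. Finally, $\nabla\log(Q/\pi)=t\nabla u$. Lemma B.1, applied to $Q$ and $\pi$, completes the proof. ∎

### D.4 Proof of Proposition 2

(i) Let $m^*$ be the largest first coordinate of a mean. Then $q(x_1>m^*)\ge1/(2M)$, while $q(x_1>m^*+\sqrt\sigma)$ is negligible.

On $B_*$, a shift of length $\sqrt\sigma$ changes $\pi$ by at most a factor of $2$. Thus
$$\pi(x_1>m^*)\le2\pi(x_1>m^*+\sqrt\sigma)+o(1/M).$$
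It follows that $1/(2M)-\mathsf{TV}\le2\,\mathsf{TV}+o(1/M)$, which gives the claim.

(ii) We may assume that $\mathbb E\,\mathsf{TV}\le M^{-1/2}$. Then the law of $m_1+\sigma\xi$ is within $M^{-1/2}$ of $\pi$ in total variation. Let $f(x)=\tanh x_1$. Since $f$ is bounded and Lipschitz, the variance of $(\kappa_\sigma*f)(m_1)$ tends to $\operatorname{Var}_\pi f>0$.

Now $\int fq$ is an average of $M$ bounded i.i.d. variables. Its variance is at least $c/M$, and its fourth central moment is at most $C/M^2$. By Hölder's inequality, its mean absolute deviation is at least $cM^{-1/2}$. Its expected distance from the constant $\int f\pi$ is at least half of this. That distance is at most $2\,\mathsf{TV}$, which gives the claim. ∎

### D.5 Proof of Theorem 3

Let $w=(\sqrt M\theta,Z)$, and define
$$U(w)=MF+\tfrac\lambda2|Z|^2\ge0,\qquad g=\nabla U,\qquad H=\nabla^2U.$$
Initially, $U\le M^{C_0}$ for some $C_0$. Put $\eta=M^{-A-1}$ and $\Omega=\{U\le M^{C_0+N+1}\}$. Let $\tau$ be the first iteration outside $\Omega$. Below, $B$ denotes a power of $M$ that may change from line to line, but whose exponent does not depend on $c_0$.

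**Step 1: polynomial bounds.** The entropy of $q$ is at most $\log M+C$, and $V\ge c|x|-C$. So on $\Omega$, we have $|m_i|\le B$ and $\sqrt\lambda|Z|\le B$.

A derivative of $\int q\log q$ in the means, of order $j\le5$, is a sum of terms of the forms
$$\int q\prod_l\frac{\partial^{j_l}q}{q}\qquad\text{and}\qquad\int(\partial^jq)\log q.$$
In the second form, integrate by parts once in $x$. The first identity in the proof of Lemma B.3 holds for every configuration, and it has an analogue for derivatives in a single mean. With Hölder's inequality, it bounds each term by $C\sigma^{-j}$.

Assumptions 1 and 2 now give
$$|\nabla^jU(w+v)|\le B\langle v\rangle^C\qquad\text{for }w\in\Omega,\ \text{all }v,\ \text{and }1\le j\le5.$$
In the same way, each fixed moment of the gradient estimates is at most $B$.

Let $\Pi$ be the projection onto the $Z$-coordinates. The estimate $\widehat g_i$ is unbiased for $\nabla\psi(m_i)$. Hence one increment $v$ of (3), from a point $w\in\Omega$, satisfies

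$$\mathbb Ev=-hg+O(Bh^2),\qquad \mathbb Evv^\top=2\lambda h\Pi+O(Bh^2),\qquad \mathbb E|v|^3\langle v\rangle^C\le Bh^{3/2}.\tag{13}$$

The error in the first identity comes from using $\theta_{k+1}$ in the particle update.

**Step 2: a function that detects saddles.** Let $B_0\ge1$ be a power of $M$ that bounds $\|H\|$ on $\Omega$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-B_0,-\eta/2]$, is supported in $[-2B_0,-\eta/4]$, and has polynomially bounded derivatives.

By Fourier inversion, $\chi(H)=\int e^{itH}\hat\chi(t)\,\mathrm dt$. So the first three derivatives of $H\mapsto\chi(H)$ are bounded by $B$. Define
$$y=\chi(H)g,\qquad \Phi=(\lambda+|y|^2)^{1/2},\qquad \mathcal L=-g\cdot\nabla+\lambda\Delta_Z.$$
On $\Omega$, there is a power $B_1\ge1$ of $M$ such that
$$|\partial_vy-\chi(H)Hv|\le B_1|v||g|.$$
Since $-y^\top Hy\ge\eta|y|^2/4$, direct differentiation gives

$$\mathcal L\Phi\ge\frac{\eta|y|^2}{4\Phi}+\frac{\lambda^2\|\nabla_Zy\|_F^2}{\Phi^3}-B(|g|^2+\lambda).\tag{14}$$

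Call $w$ *bad* if $|g|>\eta$, or if $\nabla_Z^2U$ has an eigenvalue below $-\eta$. Let $w\in\Omega$ be bad. There are two cases.

If $|g|>\eta/(4B_1)$, then $\eta^2\sqrt\lambda\le B|g|^2$.

Otherwise, there is a unit vector $v=\Pi v$ with $v^\top Hv<-\eta$. Since $(I-\chi(H))H\succeq-\frac\eta2I$, we obtain $|\chi(H)Hv|\ge\eta/2$. Hence $\|\nabla_Zy\|_F\ge\eta/4$. Considering $|y|^2\ge\lambda$ and $|y|^2<\lambda$ separately, we see that the first two terms of (14) sum to at least $c\eta^2\sqrt\lambda$.

Thus, on $\Omega$,

$$\mathcal L\Phi\ge c\eta^2\sqrt\lambda\,1_{\rm bad}-B(|g|^2+\lambda),\qquad \mathcal LU\le-|g|^2+B\lambda.\tag{15}$$

**Step 3: summation.** For $w\in\Omega$, the first three derivatives of $\Phi$ at $w+v$ are bounded by $B\lambda^{-1}\langle v\rangle^C$. By (13) and Taylor's theorem, the expected one-step change of $\phi\in\{U,\Phi\}$ is
$$h\mathcal L\phi+O(B\lambda^{-1}h^{3/2})=h\mathcal L\phi+O(Bh\lambda).$$
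Sum this for $\phi=U$, and use $Kh\le2\lambda^{-3/4}$. For $c_0$ large,
$$\mathbb EU(w_{K\wedge\tau})+h\,\mathbb E\sum_{k<K\wedge\tau}|g(w_k)|^2\le M^{C_0}+B\lambda^{1/4}\le2M^{C_0}.$$
In particular, $\mathbb P(\tau\le K)\le2M^{-N-1}$.

We also have $\mathbb E\Phi(w_{K\wedge\tau})\le B$. Indeed, $\Phi\le B$ on $\Omega$. The final step changes $\Phi$ by at most $B$ if $|v|\le1$. By (13), the steps with $|v|>1$ contribute at most $KBh^{3/2}\le B$ in expectation.

Now sum for $\phi=\Phi$. By (15) and $Kh\ge\lambda^{-3/4}$,
$$\frac1K\,\mathbb E\sum_{k<K\wedge\tau}1_{\rm bad}(w_k)\le\frac{B}{\sqrt\lambda\,Kh}\le B\lambda^{1/4}.$$
So for $c_0$ large, a uniformly chosen iterate lies in $\Omega$ and is not bad, with probability at least $1-M^{-N}$.

**Step 4: passing to the means.** At such an iterate, we have $\lambda|Z|\le\eta$ and $\lambda\le\eta$, again for $c_0$ large. Hence
$$|\nabla_Z(MF)|\le2\eta,\qquad \nabla_Z^2(MF)\succeq-2\eta I.$$
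By Assumption 2, the Jacobian $\mathsf J$ of the means with respect to $Z$ has a bounded right inverse. Therefore $|M\nabla F|\le C\eta$, and
$$\nabla_Z^2(MF)=\mathsf J^\top(M\nabla^2F)\,\mathsf J+O(\eta).$$
It follows that $M\nabla^2F\succeq-C\eta I$. Since $C\eta\le M^{-A}$ for large $M$, the means are $M^{-A}$-stable. ∎
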